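# The Exact Limit of Lumping in Max-Pooling Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumping shrinks a neural network without changing its function, by merging neurons with proportional weights. We determine how far it can be improved in deep convolutional networks with ReLU or LeakyReLU activations, non-overlapping receptive fields and max-pooling over $k\ge3$ positions, under an explicit richness hypothesis on the filters.

If filters may be replaced by linear combinations of other filters, a lumped block of $m$ filters with independent input channels keeps at least $h_k(m)$ of them. Here $h_k(m)$ counts the integers in $\{0,\dots,m-1\}$ with at most $k$ ones in binary. The bound is attained for every $m$. In particular, lumping is complete at every depth for widths below $2^{k+1}$, while at width $2^{k+1}$ it is coNP-hard to decide whether it has missed a filter. For widths below $2^k$, lumping and deleting unused filters give a canonical form that no change of weights can make narrower.

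## 1 Introduction

Most compression methods trade accuracy for size and then use data to repair the damage. Exact methods need no data, and every property verified for the original network remains true of the reduced one.

Ressi, Romanello, Piazza and Rossi [14] derived such a method from the aggregation of Markov chains. Their *proportional lumping* merges neurons whose incoming weights and biases differ by a positive factor. They assert, without proof, that no weaker relationship supports exact removal when the inputs are sufficiently rich. They also measure the loss caused by removing a neuron whose weights are a combination of those of two, three or four others.

For plain ReLU layers the assertion needs qualification, since

$$\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)-\mathrm{ReLU}(x-1)+\mathrm{ReLU}(1-x)=1 .$$

We study it for the other building block of the network used in [14]: a convolution followed by an activation and max-pooling. For non-overlapping receptive fields, and with a precise notion of richness, we prove the following.

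1. Linear combinations can reduce a lumped block from $m$ filters to $h_k(m)$, and never further (Theorems 1 and 3). For $2\times2$ pooling, nothing can be gained up to 31 filters. At best, 32 filters become 31 and 1024 become 386.
2. A lumped network without unused filters is, block by block, no wider than any equivalent network, provided the two widths add up to less than $2^{k+1}$ (Theorem 2). The competing network may have arbitrary weights, and the constant is sharp.
3. At width $2^{k+1}$, complete pruning is coNP-hard (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the lower bounds, Section 5 constructs networks that match them, and Section 6 states what remains open.

## 2 Related Work

The closest works are the bisimulation of Prabhakar [13], its proportional extension [14], and the journal version [15]. They show that merging is sound, whereas we ask what it misses. Serra et al. [16] obtain further exact reductions from neurons whose sign is constant on the input domain.

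For one hidden layer of tanh neurons, elementary reductions are optimal [17, 4]. Vlačić and Bölcskei [18] treat deep networks with tanh-type activations. Minimal shallow ReLU networks are described by Dereich and Kassing [3] and, for vector outputs, by Lindsey [11].

For deep ReLU networks, uniqueness results typically concern generic weights [12]. Gegenfurtner, Grillo and Montúfar [7] decide equivalence in polynomial time for generic three-layer networks with a bottleneck. They observe, using [6], that the unrestricted three-layer problem is coNP-hard. Genericity does not suit our question, because lumpable networks are degenerate by definition. We know of no earlier completeness theorem for deep max-pooling networks. The non-overlapping architecture is close to the one whose expressiveness was studied by Cohen and Shashua [2].

We borrow two tools. Comparing gradients across a hyperplane is standard for piecewise-linear functions [3, 10]. The function $h_k$ comes from the theory of Reed–Muller codes and inclusion matrices [19, 9, 1], and its threshold $2^{k+1}$ is the Frankl–Pach bound for null designs [5]. Lemma 1 restates these known facts, together with a consequence of a lemma of Graham [8].

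## 3 Preliminaries

Piecewise-linear functions are continuous and have finitely many affine pieces. We write $[P]$ for the truth value of a statement $P$.

### Neural Networks

Fix a pool size $k\ge3$, a kernel size $r\ge2$, and the activation $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$.

**Definition 1 (Pooling Network).** Let $X_0=\mathbb R^{m_0}$, with coordinate functions $\varphi_{0,i}$. A *pooling network* $\mathcal N$ has blocks $\ell=1,\dots,L$, and block $\ell$ has $m_\ell$ filters. Filter $j$ has a bias $b_\ell(j)$ and weights $W_\ell(\tau,i,j)$. Its *pre-activation*, a function on $X_{\ell-1}^r$, is

$$g_{\ell,j}(x_1,\dots,x_r)=b_\ell(j)+\sum_{\tau=1}^r a_\tau(x_\tau),\qquad a_\tau=\sum_i W_\ell(\tau,i,j)\,\varphi_{\ell-1,i}.$$

The functions $a_\tau$ are its *taps*. Its *output*, a function on $X_\ell=(X_{\ell-1}^r)^k$, is

$$\varphi_{\ell,j}(x^1,\dots,x^k)=\max_p\sigma\big(g_{\ell,j}(x^p)\big)=\sigma\big(\max_p g_{\ell,j}(x^p)\big).$$

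The semantics $[\![\mathcal N]\!]$ is an affine map, possibly vector-valued, of the outputs of block $L$.

Thus both convolution and pooling have stride equal to their window size.

The *rank* of a block is the dimension of the span of its outputs modulo constants. The block is *independent* if its rank equals its width $m_\ell$. The input counts as an independent block $0$. A filter whose output is an affine combination of the others can be deleted, and its contribution moved to their outgoing weights. The rank is the number of filters left when no such deletion is possible.

### Lumpability

**Definition 2 (Lumping).** Process the blocks in increasing order. Whenever the weights and bias of filter $i$ are $\lambda>0$ times those of filter $j$, delete $i$ and add $\lambda$ times its outgoing weights to those of $j$. A network is *lumped* if no such pair exists. It is *trimmed* if every filter has a nonzero outgoing weight.

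This is the reduction of [14], with the weights of each block compared after the previous block has been merged. It preserves $[\![\mathcal N]\!]$ and the taps of the surviving filters. Deleting unused filters, from the last block backwards, makes a lumped network trimmed and keeps it lumped.

### Counting Binary Digits

Let $h_d(m)$ be the number of integers in $\{0,\dots,m-1\}$ with at most $d$ ones in binary. For $d\ge0$,

$$h_d(m)=m\iff m<2^{d+1},\qquad h_d(2^n)=\sum_{i\le d}\binom ni .$$

**Lemma 1.**

(a) *If $a\ge b\ge0$, then $h_d(a+b)\le h_d(a)+h_{d-1}(b)$.*

(b) *Let $A_1,\dots,A_b$ be distinct subsets of a set $Y$, and let $d\ge0$. The vectors $\big(\prod_{p=1}^e[y^p\in A_j]\big)_{j\le b}$, with $0\le e\le d$ and $y^p\in Y$, span a space $V_d$ of dimension at least $h_d(b)$.*

*Proof.* (a) Separating even and odd integers gives $h_d(m)=h_d(\lceil m/2\rceil)+h_{d-1}(\lfloor m/2\rfloor)$. This settles $a=b$, and $b=0$ is trivial. Otherwise use induction on $a+b$, for all integers $d$ at once.

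If $a,b$ are not both odd, apply the hypothesis to $(\lceil a/2\rceil,\lceil b/2\rceil)$ with $d$ and to $(\lfloor a/2\rfloor,\lfloor b/2\rfloor)$ with $d-1$, and add. If $a=2u+1>b=2v+1$, the pairs $(u+1,v)$ and $(u,v+1)$ give

$$h_d(a+b)\le h_d(a)+h_{d-1}(v)+h_{d-2}(v+1).$$

The last two terms sum to at most $h_{d-1}(v+1)+h_{d-2}(v)=h_{d-1}(b)$.

(b) The cases $d=0$ and $b=1$ are clear. Otherwise some point $y$ splits the sets into nonempty groups of sizes $b'\ge b''$. Multiply $V_{d-1}$ by the indicator of the smaller group, which is $[y\in A_j]$ or $1-[y\in A_j]$. By induction, this gives a subspace of $V_d$ of dimension at least $h_{d-1}(b'')$ that vanishes on the larger group. The restriction of $V_d$ to the larger group has dimension at least $h_d(b')$. Conclude by (a). ∎

## 4 Lumping Pooling Networks

We first make richness precise.

**Definition 3 (Richness).** A filter is *rich* if at least two of its taps take every real value. A network is rich if all its filters are.

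**Example 1.** Suppose that $\alpha>0$ and all weights are nonnegative, like the rates of a Markov chain. The network is rich as soon as each filter has nonzero weights on two taps. Indeed, on a constant input tending to $\pm\infty$, every output tends to $\pm\infty$.

For arbitrary weights and $\alpha$, a tap stays at bounded distance from its bias-free version, which is positively homogeneous. So it takes every real value exactly when that version takes both signs. Four inputs therefore certify the richness of a filter, and richness survives small changes of the weights.

**Theorem 1.** *Let $\mathcal N$ be rich and lumped. Block $1$ is independent. If block $\ell-1$ is independent, then block $\ell$ has rank at least $h_k(m_\ell)$. Consequently, if $m_\ell<2^{k+1}$ for all $\ell\ge2$, then every block is independent.*

**Theorem 2.** *Let $\mathcal N$ be rich, lumped and trimmed. Let $\mathcal N'$ be any pooling network with the same $k,r,\sigma,m_0,L$, and with widths $m'_\ell$. Suppose that $[\![\mathcal N']\!]=[\![\mathcal N]\!]$ and*

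$$m_\ell+m'_\ell<2^{k+1}\quad\text{for all }\ell\ge2 .$$

*Then $m'_\ell\ge m_\ell$ for all $\ell$. If equality holds throughout, the networks differ only by permuting and positively rescaling filters.*

Both proofs rest on one mechanism. A dependency forces many filters to have collinear gradients at the same point (Lemma 2). Richness then produces a point where two such groups have different directions (Lemma 3).

### Sublevel Sets

Let $g_1,\dots,g_n$ be piecewise-linear functions on $X=(\mathbb R^D)^r$, each of the form $\sum_\tau a_\tau(x_\tau)$, with the bias absorbed into a tap. A *relation* is a tuple $(f_1,\dots,f_n)$ of piecewise-linear functions on $\mathbb R$ such that

$$F(x^1,\dots,x^k)=\sum_j f_j\big(\max_p g_j(x^p)\big)$$

is constant. We call $g_i$ and $g_j$ *parallel* if $g_i=\lambda g_j+\mu$ with $\lambda>0$.

Fix a hyperplane arrangement in $\mathbb R^D$ on whose faces all taps are affine, and use the product arrangement in $X$. Faces are relatively open, and *cells* are the full-dimensional faces. A value is *critical* for $g_j$ if $g_j$ is constantly equal to it on some face.

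If $t$ is not critical, each point of $\{g_j=t\}$ is a limit of points with larger values and of points with smaller values. Hence this level set is nowhere dense and is the boundary of $\{g_j<t\}$. Moreover, $\{g_j<t\}$ is the interior of its closure.

Define a partial function $\psi_{ij}$ by

$$\psi_{ij}(t)=s\iff\{g_j<t\}=\{g_i<s\}\notin\{\emptyset,X\}.$$

A nonempty proper sublevel set determines its level, namely the value of the function on its boundary. So $\psi_{ij}$ is well defined and strictly increasing. By quantifier elimination for linear inequalities, its domain is a finite union of points and open intervals on each of which it is affine.

Let $E\subset\mathbb R$ be a finite set containing these points, the endpoints of these intervals, all critical values, and the breakpoints of all univariate functions under consideration. A point $x$ is *generic* if it lies in a cell and $g_j(x)\notin E$ whenever $\nabla g_j(x)\ne0$. Generic points form a dense open set. Put

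$$A_j(x)=\{y: g_j(y)<g_j(x)\}.$$

Taking boundaries of sublevel sets gives two facts.

- **(S1)** If $t\in\operatorname{dom}\psi_{ij}\setminus E$, then $\psi_{ij}$ is affine with positive slope on an open interval $U\ni t$, and $g_i=\psi_{ij}\circ g_j$ on $g_j^{-1}(U)$.
- **(S2)** If $x$ is generic and $\nabla g_j(x)\neq0$, then $A_i(x)=A_j(x)$ if and only if $g_j(x)\in\operatorname{dom}\psi_{ij}$.

For generic $x$, let $Y(x)$ be the set of points $y$ with $g_j(y)\ne g_j(x)$ for all $j$ such that $\nabla g_j(x)\neq0$. It is open and dense. For these $j$, distinct sets $A_j(x)$ therefore have distinct traces on $Y(x)$.

**Lemma 2.** *Let $(f_j)$ be a relation, $x$ a generic point and $\theta$ a line through the origin. Let $J_\theta=\{j:0\neq\nabla g_j(x)\in\theta\}$ and $v_j=\nabla(f_j\circ g_j)(x)$. For $0\le e\le k-1$ and $y^1,\dots,y^e\in Y(x)$,*

$$\sum_{j\in J_\theta}v_j\prod_{p=1}^e[y^p\in A_j(x)]=0. \tag{1}$$

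*Proof.* Indices with $\nabla g_j(x)=0$ contribute nothing to the derivative of $F$ in its first argument near $x$, so we ignore them.

First let $e=k-1$ and fix $y^2,\dots,y^{k-1}$. Put $\epsilon_j=\prod_{p\ge2}[y^p\in A_j(x)]$. For $x'$ in a sufficiently small ball $B$ around $x$ and $y\in X$, define

$$G_\theta(x',y)=\sum_{j\in J_\theta}\epsilon_jv_j\,[g_j(y)<g_j(x')].$$

Away from the ties $g_j(y)=g_j(x')$, the sum $\sum_\theta G_\theta$ is the gradient in $x'$ of $F(x',y,y^2,\dots,y^{k-1})$. It is therefore zero.

Let $C$ be a cell. Inside the convex set $B\times C$, a tie with $j\in J_\theta$ is a hyperplane whose normal has an $x'$-component spanning $\theta$. Different lines $\theta$ thus give different hyperplanes. Crossing a single hyperplane can change only one of the $G_\theta$, and since their sum is zero it changes none. So each $G_\theta$ is constant on $B\times C$, away from the ties.

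A facet shared by two cells contains a point $\bar y\in Y(x)$, because no $g_j(x)$ is critical. As $G_\theta$ is constant near $(x,\bar y)$, its values for the two cells agree. It follows that the left side of (1) does not depend on $y^1\in Y(x)$. By symmetry it depends on none of the $y^p$.

Choose a small vector $u$ orthogonal to none of the $\nabla g_j(x)$, and put $y^\pm=x\pm u\in Y(x)$. Each $A_j(x)$ contains exactly one of these two points. Since $k-1\ge2$, we may take $y^1=y^+$ and $y^2=y^-$, which shows that the constant is zero.

For $1\le e<k-1$, repeat a point. For $e=0$, add the two identities with $e=1$ and $y^1=y^\pm$. ∎

Suppose $g_j$ is rich, say with taps $a_1,a_2$ onto $\mathbb R$. Choose a cell $C=C_1\times\dots\times C_r$ with $a_1$ unbounded above on $C_1$ and $a_2$ unbounded below on $C_2$. We call $C$ the *base cell* of $g_j$. Note that $g_j(C)=\mathbb R$.

**Lemma 3.** *Let $g_j$ be rich, with base cell $C$.*

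(a) *Suppose $g_i=\lambda g_j+\mu$ holds on $C$ but not on $X$. For every $t\in\mathbb R$, there are generic points $z$ with $(g_j(z),g_i(z))$ arbitrarily close to $(t,\lambda t+\mu)$ and with $\nabla g_j(z),\nabla g_i(z)$ linearly independent.*

(b) *For $t\notin E$, we have $t\in\operatorname{dom}\psi_{ij}$ if and only if $g_i$ is parallel to $g_j$.*

*Proof.* (a) Write $\delta=g_i-\lambda g_j-\mu=\sum_\tau\delta_\tau(x_\tau)$, normalized so that $\delta_\tau=0$ on $C_\tau$. The image of $(g_j,\delta)$ is the Minkowski sum of the planar sets $\Gamma_\tau=(a_\tau,\delta_\tau)(\mathbb R^D)$, where the $a_\tau$ are the taps of $g_j$.

It suffices to show that this image has positive area in every neighbourhood of $(t,0)$. Indeed, closed cells on which the map has rank at most one contribute no area. So the preimage of each open neighbourhood meets a cell of rank two, and hence contains generic points of that cell.

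Let $I_\tau$ be the connected component of $\{s:(s,0)\in\Gamma_\tau\}$ containing $a_\tau(C_\tau)$. The interval $I_1$ is unbounded above and $I_2$ is unbounded below.

If $\delta_\tau\not\equiv0$, join $C_\tau$ by a segment to a point where $\delta_\tau\ne0$. Its image is a polygonal path that leaves the horizontal axis. So $\Gamma_\tau$ contains a non-horizontal segment $S_\tau$ starting at a point $(e_\tau,0)$ with $e_\tau\in I_\tau$.

Suppose $\delta_1\equiv0$ or $\delta_2\equiv0$. By richness, the corresponding $\Gamma_\tau$ is the whole axis. Some other tap has a segment $S_\tau$, so the image contains a closed strip bounded by the axis, as required.

Otherwise fix $s_\tau\in I_\tau$ for $\tau\ge3$ and put $t'=t-\sum_{\tau\ge3}s_\tau$.

- If $e_1+e_2\ge t'$, then $t'-e_1\in I_2$, so $(t',0)\in S_1+(I_2\times\{0\})$.
- If $e_1+e_2<t'$, then $t'-e_2\in I_1$, so $(t',0)\in (I_1\times\{0\})+S_2$.

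Both sets are convex with nonempty interior, which proves (a).

(b) Parallel functions have the same sublevel sets. Conversely, let $t\in\operatorname{dom}\psi_{ij}\setminus E$. By (S1), $g_i=\lambda g_j+\mu$ with $\lambda>0$ on $g_j^{-1}(U)$. This open set meets $C$, so the identity holds on $C$. If it failed on $X$, part (a) would give independent gradients inside $g_j^{-1}(U)$, which is impossible. ∎

### The Rank of a Block

*Proof of Theorem 1.* We prove a more general claim. Let $g_1,\dots,g_n$ be rich and pairwise non-parallel. Let $U_j$ be finite-dimensional spaces of piecewise-linear functions on $\mathbb R$ modulo constants, with $\sum_j\dim U_j=m$. Let $K\subseteq\bigoplus_jU_j$ be the space of relations. Then

$$\dim K\le m-h_k(m). \tag{2}$$

We use induction on $m$, the case $m=0$ being trivial. Call $j$ *active* at a generic point $x$ if $\nabla g_j(x)\ne0$ and $f'(g_j(x))\neq0$ for some $f\in U_j$. A *group* at $x$ is the set of active indices in one $J_\theta$.

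We first find a nonempty group $T$ with $|T|\le2$ or $|T|\le m/2$. Say $U_1\ne0$. Since $g_1$ maps its base cell $C$ onto $\mathbb R$, index $1$ is active at some generic $x\in C$. If its group has at most two elements, take it.

Otherwise the group contains an index $i$ such that $g_i$ is not an affine function of $g_1$ on $X$. This is because at most two of our functions are nonconstant affine functions of $g_1$, one increasing and one decreasing. On $C$, however, $g_i$ is an affine function of $g_1$. Lemma 3(a) gives a generic point where $1$ and $i$ are both active and lie in different groups. At most $m$ indices are active, so one of these groups has size at most $m/2$.

Let $T$ be the chosen group, $x$ its point, and $b=|T|$. Consider the linear map

$$\pi:K\to\mathbb R^T,\qquad (f_j)\mapsto\big(f_j'(g_j(x))\big)_{j\in T}.$$

By (S2) and Lemma 3(b), the sets $A_j(x)$ with $j\in T$ are distinct. The gradients in $T$ are nonzero multiples of one vector. After rescaling coordinates by these multiples, Lemma 2 makes the image of $\pi$ orthogonal to the space $V_{k-1}$ of Lemma 1(b). Hence the image has dimension at most $b-h_{k-1}(b)$.

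The kernel of $\pi$ is the space of relations obtained when each $U_j$, $j\in T$, is replaced by a subspace of codimension one. By induction,

$$\dim K\le m-h_k(m-b)-h_{k-1}(b).$$

If $b\le m/2$, Lemma 1(a) gives (2). If $b\le2$, then $h_{k-1}(b)=b$ and $h_k(m)\le h_k(m-b)+b$, which again gives (2).

When all $g_j$ are affine, every group has $b\le2$. Then $\pi=0$, and the same induction gives $K=0$.

Now consider block $\ell$. Since block $\ell-1$ is independent, a pre-activation determines its weights and bias. As $\mathcal N$ is lumped, no two pre-activations are positively proportional.

Choose one function $g_j$ from each parallel class. The outputs of that class are $\sigma(\lambda\max_pg_j(x^p)+\mu)$, with distinct breakpoints $-\mu/\lambda$. So the functions $t\mapsto\sigma(\lambda t+\mu)$ are independent modulo constants, and we let them span $U_j$. The rank of the block is $m_\ell-\dim K\ge h_k(m_\ell)$. In block $1$ the $g_j$ are affine, so the rank is $m_1$. ∎

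### Minimality

For Theorem 2, only one of the filters involved may be assumed rich.

**Lemma 4.** *Let $\sum_{j=1}^nc_j\,\sigma(\max_pg_j(x^p))$ be constant, and let $g_1$ be rich. Assume that $n<2^{k+1}$ or that all $g_j$ are affine. Then*

$$\sum_{j:\ g_j=\lambda_jg_1,\ \lambda_j>0}c_j\lambda_j=0 .$$

*Proof.* Put $f_j=c_j\sigma$ and

$$w_j(t)=\sum_{i:\ t\in\operatorname{dom}\psi_{ij}}(f_i\circ\psi_{ij})'(t).$$

Enlarge $E$ so that every $w_j$ is defined and locally constant outside $E$.

Let $x$ be generic with $\nabla g_j(x)\ne0$. By (S1) and (S2), the indices $i$ with $A_i(x)=A_j(x)$ lie in the same $J_\theta$ as $j$. Their vectors $v_i$ add up to $w_j(g_j(x))\nabla g_j(x)$. Call $j$ *live* at $x$ if this sum is nonzero.

Collect the terms of (1) that have equal sets, and suppose $b\ge1$ sets remain with nonzero coefficients. Lemma 1(b) forces $h_{k-1}(b)<b$, that is, $b\ge2^k$. Thus:

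$(\ast)$ *Any $J_\theta$ containing a live index contains at least $2^k$ live indices with distinct sets $A_i(x)$.*

Suppose $w_1$ does not vanish identically outside $E$. Then $1$ is live at a generic point $x$ of its base cell. Nonconstant affine functions of $g_1$ account for at most two distinct sets. So $(\ast)$ gives a live index $i$ such that $g_i$ is an affine function of $g_1$ on the base cell but not on $X$.

This is impossible if all $g_j$ are affine. Otherwise Lemma 3(a) gives a generic point where $1$ and $i$ are both live and have independent gradients. Applying $(\ast)$ to both lines yields $n\ge2^{k+1}$, a contradiction.

Hence $w_1=0$. By Lemma 3(b), $w_1$ is the derivative of $\sum_ic_i\sigma(\lambda_it+\mu_i)$, summed over the functions $g_i=\lambda_ig_1+\mu_i$ parallel to $g_1$. Its jump at $t=0$ is $(1-\alpha)\sum_{i:\mu_i=0}c_i\lambda_i$, which must vanish. ∎

*Proof of Theorem 2.* By Theorem 1, all blocks of $\mathcal N$ are independent. We show, for $\ell=L,\dots,1$, that every pre-activation in block $\ell$ of $\mathcal N$ has a positive multiple in block $\ell$ of $\mathcal N'$.

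Each filter in block $\ell$ of $\mathcal N$ has a nonzero coefficient in some affine dependency among the block-$\ell$ outputs of the two networks. For $\ell=L$, the dependencies come from $[\![\mathcal N]\!]=[\![\mathcal N']\!]$. For $\ell<L$, they come from the proportional pre-activations of block $\ell+1$, whose corresponding taps are proportional up to constants. In both cases a nonzero coefficient exists because $\mathcal N$ is trimmed.

Lemma 4 now provides another filter with a positively proportional pre-activation. By independence it belongs to $\mathcal N'$, and distinct filters of $\mathcal N$ get distinct partners. So $m'_\ell\ge m_\ell$.

If all widths agree, we can permute and rescale $\mathcal N'$ so that all pre-activations coincide. Independence then forces all weights and biases to coincide. ∎

**Corollary 1.** *For rich networks with $m_\ell<2^k$ for all $\ell\ge2$, lumping followed by trimming gives a canonical form, unique up to permutation and rescaling. Equivalence of two such networks is decidable with polynomially many arithmetic operations in the number of weights, although the input dimension is exponential in $L$.*

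*Proof.* Apply Theorem 2 in both directions. To decide equivalence, put the two networks side by side and lump the result. By Theorem 1, it then suffices to compare the coefficients of the two final affine maps. ∎

In the first block, overlapping receptive fields can also be allowed.

**Proposition 1.** *Let $P\subset\mathbb Z^2$ be finite with $|P|\ge2$. Let $(w_j,b_j)$ be filters with nonzero, finitely supported kernels, no two positively proportional. For an unconstrained image $x$, put $g_{j,p}(x)=b_j+\sum_q\langle w_j(q),x(p+q)\rangle$. Then the functions $\sigma(\max_{p\in P}g_{j,p})$ are linearly independent modulo constants.*

*Proof.* Order the pixels by an injective additive map $\mathbb Z^2\to\mathbb R$. The *spread* of a form is the distance between the first and last pixels it reads. Among the filters occurring in a dependency, choose $j$ with least spread and, subject to this, with the latest last pixel. Let $p^*$ be the last element of $P$, and let $H=\{g_{j,p^*}=0\}$.

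For a filter $i$ in the dependency, a tie $g_{i,p}=g_{i,q}$ has larger spread, so it is not $H$. If $\{g_{i,q}=0\}=H$, our choices force $q=p^*$. Then either $i=j$ or filter $i$ is a negative multiple of filter $j$.

The linear parts of the $g_{j,p}$ are independent, since their last pixels differ. So we can choose a point of $H$, on none of the other hyperplanes, where $g_{j,p}<0$ for all $p\ne p^*$. Near it, a negative multiple of filter $j$ attains its maximum away from $p^*$. Thus only filter $j$ bends across $H$, a contradiction. ∎

## 5 Extremal Networks

The experiments in [14] use a synthetic layer whose weights are linear combinations of a few vectors. Layers of this kind attain our bounds.

**Theorem 3.** *For every $m\ge1$ there is a rich, lumped network with two blocks whose second block has width $m$ and rank $h_k(m)$.*

*Proof.* Choose $n$ with $m\le2^n$. Take $m_0=1$, $G=x_1+x_2$ and $M=\max_pG(x^p)$. The first block has pre-activations $-G$ and $G-u$ for $u=0,\dots,2n$. Let

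$$\Lambda(z)=\max(0,1-|z|)=\frac{\sigma(z+1)-2\sigma(z)+\sigma(z-1)}{1-\alpha}.$$

The following functions are linear combinations of the outputs of this block:

$$\beta_t=\Lambda(M-2t+1)\quad(1\le t\le n),\qquad H=\sigma(M)-\sigma\big(\max_p(-G(x^p))\big). \tag{3}$$

The $\beta_t$ are bounded and nonzero, and at most one of them is nonzero at any input. The function $H$ is onto $\mathbb R$, since it equals $(1+\alpha)G$ when all $x^p$ coincide.

Let $I\subseteq\{1,\dots,n\}$ range over the sets of positions of the binary ones of $0,\dots,m-1$. This family is closed under subsets. The second block has pre-activations

$$g_I=H(x_1)+H(x_2)+\sum_{t\in I}\beta_t(x_1). \tag{4}$$

They are rich. They are also pairwise non-proportional, because they are distinct and share their second tap.

Fix an input and a set $I$ with $|I|>k$. Each of the $k$ pooled positions activates at most one $\beta_t$. So some $\beta_t$ with $t\in I$ vanishes at all of them, and the output $\varphi_{I'}$ of filter $I'$ does not depend on whether $t\in I'$. Therefore

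$$\sum_{I'\subseteq I}(-1)^{|I'|}\varphi_{I'}=0. \tag{5}$$

By induction on $|I|$, the $h_k(m)$ outputs with $|I|\le k$ span the block. Theorem 1 shows that the rank is no smaller. ∎

**Example 2.** Take $m=2^{k+1}$, and move $2^k-1$ terms of (5) to the right side. The two sides define equivalent rich, lumped networks, which we may trim. Their second blocks have widths $2^k+1$ and $2^k-1$. So the constant in Theorem 2 is sharp. Splitting (5) evenly shows that uniqueness in Corollary 1 fails at width $2^k$.

**Example 3.** Richness cannot be dropped. For ReLU, the one-tap filters $\sigma(M(x_1))-1$ and $\sigma(M(x_1)-1)$ are not proportional but have the same output. Max-pooling is also essential: with average pooling, (5) holds already for $|I|=2$, whatever the pool size.

The width at which lumping stops being complete is also the width at which complete pruning becomes intractable.

**Theorem 4.** *Fix $k\ge3$, $r\ge2$ and a rational $\alpha$. Deciding whether some block is dependent is coNP-hard for rich, lumped networks with three blocks, $m_2<2^{k+1}$ and $m_3=2^{k+1}$.*

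*Proof.* Take a 3-CNF formula with $n$ variables and $q$ clauses, each on three distinct variables.

*Block 1.* There are $n+1$ input channels. Write $(u_1,\dots,u_n,z)=x_1+x_2$. The filters $\pm z$ give, as in (3), a function $H_1$ that is onto $\mathbb R$ and depends only on the last channel.

For a nonconstant affine form $\eta(u)$, the outputs of the filters $1-\eta$ and $-\eta$ have as an affine combination

$$R(\eta)=\min\big(1,\max(0,\min_p\eta(u^p))\big).$$

For a clause $c$, let $\eta_c$ be $6$ plus the sum of its three literals, read as $\pm u_i$. Include the filters needed to form

$$s=2\Big(\sum_{i}\big(R(u_i-2)+R(-u_i-2)\big)+\sum_cR(\eta_c)-n-q+1\Big).$$

Each of the $n+q$ summands lies in $[0,1]$. If $s>0$, all of them are positive. At the first pooled position we then have $|u_i|>2$ and $\eta_c>0$ for all $i$ and $c$, so the signs of $u$ satisfy the formula.

Conversely, a satisfying assignment, written with values $\pm3$ at all positions, gives $s=2$. Since $s\le0$ at $u=0$, the value $0$ is then attained too.

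*Block 2.* Put $G=H_1(x_1)+H_1(x_2)$ and $G'=G+s(x_1)$. Both are rich, because $s$ does not depend on the last channel. Let $M,M'$ be their pooled maxima.

Use the filters $-G$, $G-v$ for $v=0,\dots,2k$, and $G'-v$ for $v=2k,2k+1,2k+2$. There are $2k+5<2^{k+1}$ of them. Define $H,\beta_1,\dots,\beta_k$ by (3), and put $\beta_{k+1}=\Lambda(M'-2k-1)$.

*Block 3.* Use the filters (4) for all $I\subseteq\{1,\dots,k+1\}$. Finally, lump the network. Blocks 1 and 2 are then independent by Theorem 1.

Suppose the formula is unsatisfiable. Then $M'\le M$, so the nonzero functions $\beta_1,\dots,\beta_{k+1}$ are never positive together. No filters of block 3 are merged, and (5) makes this block dependent.

Suppose the formula is satisfiable. Give all pooled positions of block 2 the same patch. We can realize $(M,M')=(y,y)$ for any $y$, and also $(M,M')=(2k-1,2k+1)$. So $\beta=(\beta_t)$ can be $0$, any unit vector $e_t$, or $e_k+e_{k+1}$. At each position of block 3, the second tap independently gives $H(x_1)+H(x_2)$ any desired value.

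Let $\sum_Ic_I\varphi_I=\gamma$. Take $\beta=0$ everywhere, with $H(x_1)+H(x_2)$ equal first to $0$ and then to $1$. This gives $\gamma=0$ and $\sum_Ic_I=0$.

From now on set $H(x_1)+H(x_2)=0$. For $1\le|J|\le k$, placing the vectors $e_t$, $t\in J$, at the pooled positions gives $\varphi_I=[I\cap J\neq\emptyset]$. Hence $\sum_{I\subseteq Q}c_I=0$ for every nonempty $Q$. By Möbius inversion, $c_I=(-1)^{|I|}c_\emptyset$.

Finally place $e_1,\dots,e_{k-1},e_k+e_{k+1}$ at the $k$ positions. Then

$$\varphi_I=\max\big([I\cap\{1,\dots,k-1\}\ne\emptyset],\ |I\cap\{k,k+1\}|\big),$$

and $\sum_I(-1)^{|I|}\varphi_I=-1$. So $c_\emptyset=0$, and block 3 consists of $2^{k+1}$ independent filters. ∎

## 6 Conclusion

In rich pooling networks, proportionality is the only source of exact redundancy among fewer than $2^{k+1}$ filters, at any depth. For $2\times2$ pooling, any other exact replacement of a filter must use at least 31 filters. Beyond this threshold, the largest possible gain over lumping is given exactly by $h_k$, and deciding whether there is any gain is coNP-hard.

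Our results leave open pools of size two, which Lemma 2 does not handle, and overlapping convolutions after the first block. The extremal networks also use biases in an essential way, so we do not know whether the threshold is larger for bias-free networks.
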